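# A coderivative criterion and exact local convergence thresholds for the relaxed proximal point algorithm in finite dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $T:\mathbb R^n\to2^{\mathbb R^m}$ be metrically regular at a zero $\bar x$, with locally closed graph. We consider the iteration**

$$x_{k+1}=\alpha_kx_k+(1-\alpha_k)y_k,\qquad 0\in g_k(y_k)-g_k(x_k)+T(y_k),$$

**where the $g_k$ are uniformly Lipschitz near $\bar x$. Convergent sequences are known to exist near $\bar x$ when the Lipschitz constant times the regularity modulus is less than $1/2$. We replace this assumption by a coderivative inequality at the single point $(\bar x,0)$, which can hold however large the product is. The inequality involves a lower bound for the $\alpha_k<1$, and we require $\sum(1-\alpha_k)=\infty$. For linear data independent of $k$, the inequality is also necessary. For every norm on $\mathbb R^n$, $n\ge2$, we then characterize the best constant that can replace $1/2$ when the $\alpha_k$ are close enough to $1$. It is always at least $(n+1)/(2n)$, it equals $n/(2n-2)$ for the $\ell_1$ and $\ell_\infty$ norms, and it equals $1$ exactly for planes and inner product spaces.**

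## I. Introduction

Let $T:\mathbb R^n\to2^{\mathbb R^m}$ be a set-valued mapping. This paper concerns the local behavior of proximal methods for the inclusion

$$0\in T(x).\tag{I.1}$$

These methods go back to Martinet [11] and Rockafellar [18]. For maximal monotone $T$, Eckstein and Bertsekas [7] proved convergence of the relaxed iteration $x_{k+1}=\alpha_kx_k+(1-\alpha_k)(I+\gamma_kT)^{-1}x_k$, provided that a zero exists, $\inf_k\gamma_k>0$, and the $\alpha_k$ stay in a compact subset of $(-1,1)$.

Two lines of research go beyond monotonicity. The first keeps an inequality between points of the graph. Pennanen [15] and Combettes and Pennanen [6] treat cohypomonotone mappings. Evens, Pas, Latafat and Patrinos [8] assume a weak Minty inequality and solvability of the subproblems. Recent extensions use relative semimonotonicity [1] or monotone pairs of operators [10]. In these works $T$ maps a Hilbert space into itself.

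The second line uses metric regularity. It was started by Aragón Artacho, Dontchev and Geoffroy [2], and includes inexact [3] and shortest-step [17] variants. Matsushita and Xu [13] studied the relaxed scheme

$$x_{k+1}=\alpha_kx_k+(1-\alpha_k)y_k,\tag{I.2}$$

$$0\in g_k(y_k)-g_k(x_k)+T(y_k),\tag{I.3}$$

where $0\le\alpha_k\le\bar\alpha<1$ and $g_k$ has Lipschitz constant $\lambda_k$. Suppose that the graph of $T$ is locally closed at $(\bar x,0)$ and

$$\sup_k\lambda_k\cdot\operatorname{reg}T(\bar x|0)<\tfrac12.\tag{I.4}$$

Their main theorem states that every point near $\bar x$ then starts some sequence converging to $\bar x$. The same constant $1/2$ appears in [2].

We improve this theorem in two directions. In Section III, (I.4) is replaced by a weaker condition on the coderivative of $T$, which is necessary and sufficient for stationary linear problems with $T$ surjective. It covers problems where the product in (I.4) is arbitrarily large and no weak Minty inequality holds at $\bar x$. A Euclidean variant, imposed on a neighborhood, gives convergence to some solution without metric regularity.

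In Section IV we ask what can be proved if only the product in (I.4) is known, measured in a given norm. We characterize the exact threshold for every norm on $\mathbb R^n$, $n\ge 2$, and show that it always exceeds $1/2$. The additional range requires $\alpha_k$ to be close enough to $1$.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $B_r(a)$ for its closed balls. The dual of a norm $V$ or $\|\cdot\|$ is denoted by $V^*$ or $\|\cdot\|_*$.

Given norms on $\mathbb R^n$ and $\mathbb R^m$, the mapping $T$ is *metrically regular* at $\bar x$ for $0\in T(\bar x)$ if, for some $\kappa>0$,

$$d(x,T^{-1}(v))\le\kappa\,d(v,T(x))\quad\text{for all }(x,v)\text{ near }(\bar x,0).$$

The infimum of such $\kappa$ is $\operatorname{reg}T(\bar x|0)$.

A vector $w$ is a *regular normal* to a set $C$ at $s\in C$ if $\langle w,s'-s\rangle\le o(|s'-s|)$ for $s'\in C$. The cone $N_C(s)$ consists of all limits of regular normals at points of $C$ tending to $s$. For $(y,v)$ in the graph $\operatorname{gph}T$, put

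$$K(y,v)=\{(z,\eta)\in\mathbb R^m\times\mathbb R^n:\ (z,\eta)\ne(0,0),\ (\eta,-z)\in N_{\operatorname{gph}T}(y,v)\}.$$

This is the graph of the Mordukhovich coderivative $D^*T(y|v)$ with the origin removed.

**Lemma 2.1** ([19, 6.6, 8.15, 9.43, 9.62, 10.50]): *Assume that the sets below are locally closed at the points considered.*

(i) *If $s_j\to s$ in $C$, $w_j\in N_C(s_j)$ and $w_j\to w$, then $w\in N_C(s)$.*

(ii) *If a finite convex function $\Phi$ has a local minimum over $C$ at $s$, then $0\in\partial\Phi(s)+N_C(s)$.*

(iii) *Let $F$ be Lipschitz near $s$, with its Jacobians, where they exist, in a compact convex set $\mathcal J$. Suppose that $F(s)\in C$ and $J^Tw\neq0$ for all $J\in\mathcal J$ and all nonzero $w\in N_C(F(s))$. Then*

$$N_{F^{-1}(C)}(s)\subset\{J^Tw:J\in\mathcal J,\ w\in N_C(F(s))\}.$$

(iv) (Mordukhovich [14]) *$T$ is metrically regular at $\bar x$ for $0$ if and only if $\eta\ne0$ for all $(z,\eta)\in K(\bar x,0)$.*

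If $T$ is metrically regular, then for arbitrary norms

$$\|z\|_*\le\operatorname{reg}T(\bar x|0)\,\|\eta\|_*\quad\text{for all }(z,\eta)\in K(\bar x,0).\tag{II.1}$$

Indeed, let $\kappa>\operatorname{reg}T(\bar x|0)$ and let $(\eta,-z)$ be a regular normal at a point $(y,v)$ near $(\bar x,0)$. For $e\in\mathbb R^m$ and small $s>0$ there is $y_s\in T^{-1}(v-se)$ with $\|y_s-y\|\le\kappa s\|e\|$. Hence $\langle z,e\rangle\le\kappa\|\eta\|_*\|e\|$, and (II.1) follows by taking limits.

**Lemma 2.2** (Barabanov [4]; see also [21]): *Let $\mathcal A$ be a nonempty compact set of real $n\times n$ matrices with no common invariant subspace other than $\{0\}$ and $\mathbb R^n$. Then there are a norm $V$ and $\gamma\ge0$ such that $\max_{A\in\mathcal A}V(Ax)=\gamma V(x)$ for all $x$.*

Our standing assumption is the following.

**(A)** We have $0\in T(\bar x)$, and $\operatorname{gph}T$ is locally closed at $(\bar x,0)$. The mappings $g_k:\mathbb R^n\to\mathbb R^m$ are Lipschitz on a common open neighborhood $U$ of $\bar x$. Their Jacobians on $U$, where they exist, lie in a compact convex set $\mathcal G$.

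If $\lambda=\sup_k\lambda_k<\infty$, one may take $\mathcal G=\{G:\|G\|\le\lambda\}$. In [13], $U$ is called a neighborhood of $0$, but the proof there uses the Lipschitz property near $\bar x$.

The next lemma replaces the fixed point argument of [2], [13]. Its proof adapts the penalization technique behind the Mordukhovich criterion.

**Lemma 2.3:** *Assume* (A). *Let $V$ be a norm on $\mathbb R^n$, $\alpha<1$ and $\rho\ge0$. Suppose that*

$$G^Tz+\eta\ne0\quad\text{and}\quad V^*(G^Tz+\alpha\eta)\le\rho V^*(G^Tz+\eta)\tag{II.2}$$

*for all $(y,v)\in\operatorname{gph}T$ near $(\bar x,0)$, all $(z,\eta)\in K(y,v)$ and all $G\in\mathcal G$. Then every sufficiently small $\delta>0$ has the following property for all $k$. If $x,y'\in B_\delta(\bar x)$, $u'\in B_\delta(0)$ and $g_k(x)-g_k(x-u')\in T(y')$, then there is $y$ with $0\in g_k(y)-g_k(x)+T(y)$ and*

$$V\big(\alpha x+(1-\alpha)y-y'-\alpha u'\big)\le\rho V(x-y'-u').\tag{II.3}$$

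*Proof:* Choose $r>0$ such that $B_{2r}(\bar x)\subset U$, the set $\operatorname{gph}T\cap(B_r(\bar x)\times B_r(0))$ is closed, and (II.2) holds on that set. Let $L=\max_{G\in\mathcal G}|G|$, $s=r/(2+L)$ and $\delta\le s$.

Put $h(u)=g_k(x)-g_k(x-u)$. On $B_r(0)$ this mapping is Lipschitz, has Jacobians in $\mathcal G$, and satisfies $|h(u)|\le L|u|$. Therefore

$$\Gamma=\{(y,u)\in B_s(\bar x)\times B_s(0):h(u)\in T(y)\}$$

is compact. It contains $(y',u')$. Fix $\tau\in(\rho,\rho+1]$ and let $(y,u)$ minimize

$$\Phi(y,u)=V(y+\alpha u-y'-\alpha u')+\tau V(y+u-x)$$

over $\Gamma$. Comparison with $(y',u')$ gives

$$\Phi(y,u)\le\tau V(x-y'-u').\tag{II.4}$$

Thus $y+u$ and $y+\alpha u$ both lie within a fixed multiple of $\delta$ from $\bar x$. Since $\alpha\ne1$, the point $(y,u)$ is interior to $B_s(\bar x)\times B_s(0)$ when $\delta$ is small, independently of $k,x,y',u'$ and $\tau$.

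Apply Lemma 2.1(ii) and (iii) with $F(y,u)=(y,h(u))$. The hypothesis of (iii) follows from the first part of (II.2). We obtain a subgradient $a$ of $V$, a vector $b\in\partial V(y+u-x)$, a matrix $G\in\mathcal G$ and $(\eta,-z)\in N_{\operatorname{gph}T}(y,h(u))$ such that

$$a+\tau b+\eta=0,\qquad\alpha a+\tau b-G^Tz=0.$$

Consequently,

$$G^Tz+\eta=-(1-\alpha)a,\qquad G^Tz+\alpha\eta=(1-\alpha)\tau b.$$

If $y+u\ne x$, then $V^*(b)=1$, so $(z,\eta)\neq(0,0)$. Now (II.2) gives $\tau\le\rho V^*(a)\le\rho$, a contradiction.

Hence $u=x-y$ and $g_k(x)-g_k(y)\in T(y)$. By (II.4), inequality (II.3) holds with $\tau$ in place of $\rho$. Let $\tau\downarrow\rho$ and use the compactness of $\Gamma$. ■

## III. Convergence theorems

Throughout this section, $u_k=x_k-y_k$. We begin with the general criterion.

**Theorem 3.1:** *Assume* (A). *Suppose that, for some norm $V$ on $\mathbb R^n$ and some $\alpha<1$,*

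$$V^*(G^Tz+\alpha\eta)<V^*(G^Tz+\eta)\quad\text{for all }(z,\eta)\in K(\bar x,0),\ G\in\mathcal G.\tag{III.1}$$

*Then there are $c>0$ and a neighborhood $O$ of $\bar x$ such that the following hold whenever $\alpha\le\alpha_k<1$ and $\sum_k(1-\alpha_k)=\infty$.*

(i) *For every $x_0\in O$ and every solution $p\in O$ of* (I.1), *there is a sequence satisfying* (I.2), (I.3) *and*

$$V(x_{k+1}-p)\le\big(1-c(1-\alpha_k)\big)V(x_k-p).$$

*In particular, $x_k\to p$.*

(ii) *Suppose that all $g_k$ equal one linear mapping $G$, and let $x_0\in O$. Then at each step* (I.3) *has a solution $y_k$ minimizing $V(x_k-y_k)$. Every sequence generated by such choices converges to a solution of* (I.1).

*In both cases the convergence is at least R-linear if $\sup_k\alpha_k<1$.*

*Proof:* We first show that (II.2) holds near $(\bar x,0)$ for some $\rho<1$. Otherwise there are $(y_j,v_j)\to(\bar x,0)$, unit vectors $(z_j,\eta_j)\in K(y_j,v_j)$ and $G_j\in\mathcal G$ with

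$$V^*(G_j^Tz_j+\alpha\eta_j)\ge(1-1/j)V^*(G_j^Tz_j+\eta_j).$$

By Lemma 2.1(i), the limit of a subsequence contradicts (III.1).

Take $\delta$ from Lemma 2.3, and put

$$c=\frac{1-\rho}{1-\alpha},\qquad\beta_k=\frac{1-\alpha_k}{1-\alpha}\in(0,1].$$

Note that $1-\beta_k+\rho\beta_k=1-c(1-\alpha_k)$.

(i) Choose $O$ so small that $\{x:V(x-p)\le V(x_0-p)\}\subset B_\delta(\bar x)$ for all $x_0,p\in O$. Given $x_k$ in this set, apply Lemma 2.3 with $x=x_k$ and $(y',u')=(p,0)$. It yields a solution $y_k$ of (I.3) such that $w_k=\alpha x_k+(1-\alpha)y_k$ satisfies $V(w_k-p)\le\rho V(x_k-p)$. Since

$$x_{k+1}=(1-\beta_k)x_k+\beta_kw_k,\tag{III.2}$$

the estimate follows, and the induction continues.

(ii) Let $d_k$ be the infimum of $V(x_k-y)$ over the solutions $y$ of (I.3). Lemma 2.3 with $(y',u')=(\bar x,0)$ gives $d_0\le2V(x_0-\bar x)/(1-\alpha)$. By local closedness, the infimum is attained whenever $d_k$ and $|x_k-\bar x|$ are small. We prove by induction that the sequence is defined and

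$$d_{k+1}\le\big(1-c(1-\alpha_k)\big)d_k.\tag{III.3}$$

Suppose that $y_0,\dots,y_k$ have been chosen and (III.3) holds for smaller indices. Then $d_k\le d_0$ and, by telescoping,

$$V(x_{k+1}-x_0)\le\sum_{j\le k}(1-\alpha_j)d_j\le d_0/c.$$

If $O$ is small enough, independently of $k$, Lemma 2.3 therefore applies with $x=x_{k+1}$ and $(y',u')=(y_k,u_k)$, because $Gu_k\in T(y_k)$. Let $y$ be the resulting point and $u=x_{k+1}-y$. As $x_{k+1}-x_k=-(1-\alpha)\beta_ku_k$, inequality (II.3) becomes

$$V\big(u-(1-\beta_k)u_k\big)\le\rho\beta_kV(u_k).$$

This proves (III.3), and $y_{k+1}$ can be chosen.

It follows that $u_k\to0$ and that $x_k$ converges to a point $p$ with $V(x_k-p)\le d_k/c$. Since $Gu_k\in T(y_k)$, local closedness gives $0\in T(p)$. ■

Condition (III.1) implies metric regularity, by Lemma 2.1(iv). Conversely, under (I.4), estimate (II.1) gives $\|G^Tz\|_*<\frac12\|\eta\|_*$ on $K(\bar x,0)$ whenever $\|G\|\le\sup_k\lambda_k$. So (III.1) holds with $V=\|\cdot\|$ and $\alpha=0$, and Theorem 3.1 contains both theorems of [13]. The selection rule in (ii) is of the kind studied in [17].

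For stationary linear problems the criterion cannot be weakened.

**Theorem 3.2:** *Let $T=A$ be linear and surjective, $g_k=G$ linear, $\alpha_k=\alpha<1$ and $\bar x=0$. Every point near $0$ starts a sequence* (I.2), (I.3) *converging to $0$ if and only if* (III.1) *holds with $\mathcal G=\{G\}$ for some norm $V$.*

*Proof:* Only necessity remains. Linear combinations of sequences generated by the algorithm are again such sequences. Choose a sequence tending to $0$ from each unit coordinate vector, and an index $N$ at which all of them have $\ell_1$-norm at most $1/2$. By linearity, every $x_0$ then starts a sequence with $\|x_N\|_1\le\frac12\|x_0\|_1$ and $\|x_j\|_1\le C\|x_0\|_1$ for $j\le N$, where $C$ is fixed.

Concatenating such segments shows that

$$V(x)=\inf\Big\{\sum_{k\ge0}\|x_k\|_1:\ \{x_k\}\text{ is generated from }x_0=x\Big\}$$

is finite. It is a norm, and $V(x)=\|x\|_1+\inf V(x_1)$, where $x_1$ ranges over the successors of $x$. By equivalence of norms, $\inf V(x_1)\le\rho V(x)$ for some fixed $\rho\in[0,1)$.

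Every successor satisfies $(G+A)x_1=(G+\alpha A)x$. Also, $K(0,0)$ consists of the pairs with $z\ne0$ and $\eta=A^Tz$. Hence $\langle G^Tz+\alpha\eta,x\rangle=\langle G^Tz+\eta,x_1\rangle$, which gives

$$V^*(G^Tz+\alpha\eta)\le\rho V^*(G^Tz+\eta).$$

If $G^Tz+\eta$ were zero, this would force $\eta=0$, and then $z=0$ by surjectivity. Thus (III.1) holds. ■

In the Euclidean norm, the criterion becomes a one-sided inequality.

**Theorem 3.3:** *Assume* (A), *let $\theta<1$, and consider the inequality*

$$\langle G^Tz,\eta\rangle\ge-\theta|\eta|^2.\tag{III.4}$$

(i) *Suppose that $T$ is metrically regular at $\bar x$ for $0$, and that* (III.4) *holds for all $(z,\eta)\in K(\bar x,0)$ and $G\in\mathcal G$. Then Theorem 3.1 applies with $V=|\cdot|$ and any $\alpha\in(2\theta-1,1)$.*

(ii) *Without assuming metric regularity, suppose that* (III.4) *and $G^Tz+\eta\ne0$ hold for all $(y,v)\in\operatorname{gph}T$ near $(\bar x,0)$, all $(z,\eta)\in K(y,v)$ and all $G\in\mathcal G$. Let*

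$$2\theta-1<\alpha_k<1,\qquad\sum_k(1-\alpha_k)(1+\alpha_k-2\theta)=\infty.$$

*Then every point near $\bar x$ starts a sequence* (I.2), (I.3) *converging to some solution of* (I.1).

*Proof:* Part (i) follows from Lemma 2.1(iv) and the identity

$$|\xi+\eta|^2-|\xi+\alpha\eta|^2=(1-\alpha)\big((1+\alpha)|\eta|^2+2\langle\xi,\eta\rangle\big).$$

For (ii), the same identity gives (II.2) with $\alpha=2\theta-1$ and $\rho=1$. Take $\delta$ from Lemma 2.3 and define $\beta_k$ as before. Then $\sum_k\beta_k(1-\beta_k)=\infty$.

Suppose that $p$ is a solution, $|x_j-p|\le\varepsilon$ and $|p-\bar x|+\varepsilon\le\delta$. Continue the iteration from index $j$ using Lemma 2.3 with $(y',u')=(p,0)$. By (III.2),

$$|x_{k+1}-p|^2\le|x_k-p|^2-\beta_k(1-\beta_k)(1-\alpha)^2|u_k|^2.$$

So the iterates remain in $B_\varepsilon(p)$, and along a subsequence $u_k\to0$ and $x_k\to p'\in B_\varepsilon(p)$. Along it, $g_k(x_k)-g_k(y_k)\to0$. Hence $p'$ is a solution. Stop at an index $l>j$ with $|x_l-p'|\le\varepsilon/2$. The data $(l,p',\varepsilon/2)$ satisfy the assumptions made on $(j,p,\varepsilon)$.

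For $|x_0-\bar x|\le\delta/2$, start with $(0,\bar x,\delta/2)$ and repeat this construction. We obtain solutions $p_i$ with $|p_{i+1}-p_i|\le2^{-i-1}\delta$, and the iterates of stage $i$ lie within $2^{-i-1}\delta$ of $p_i$. The whole sequence therefore converges to $\lim p_i$, which is a solution by local closedness. ■

The bound $2\theta-1$ corresponds to the relaxation range in [6], [8]. It cannot be lowered: for $T=I$, $g_k=-\theta I$ and $\alpha_k=2\theta-1$, we get $x_{k+1}=-x_k$.

For maximal monotone $T$ one has $\langle z,\eta\rangle\ge0$ on every $K(y,v)$ [16, Theorem 2.1]. Part (ii) then applies with $\theta=0$ to $g_k=\lambda_kI$, with $\lambda_k$ in a compact subset of $(0,\infty)$. This recovers locally the relaxation range of [7].

**Example 3.4:** Let $e\ne0$ and $S=\{0,e,e/2,e/3,\dots\}\subset\mathbb R^n$. Let $A$ be invertible with $\langle Ax,x\rangle\ge0$ for all $x$, and put

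$$T(x)=A(x-S),\qquad g_k=\lambda_kI,\qquad0\le\lambda_k\le\lambda.$$

Here $K(0,0)=\{(z,A^Tz):z\ne0\}$ and $\operatorname{reg}T(0|0)=|A^{-1}|$. Theorem 3.3(i) applies with $\theta=0$ for every $\lambda$, so the product in (I.4) may be arbitrarily large. No weak Minty inequality $\langle v,x\rangle\ge-\mu|v|^2$ holds on the graph near $(0,0)$: take $v=-\varepsilon e$ and $x=e/j+A^{-1}v$, and let $\varepsilon\downarrow0$.

## IV. The exact threshold

Let $X=(\mathbb R^n,\|\cdot\|)$ with $n\ge2$, and give $\mathbb R^m$ any norm. Lipschitz constants, operator norms and regularity moduli now refer to these norms. For an auxiliary norm $V$ on $\mathbb R^n$, let

$$\Pi(V)=\{(x,f):V(x)=V^*(f)=\langle f,x\rangle=1\}.$$

Define $q(X)$ by

$$\frac1{q(X)}=\inf_V\ \max_{(x,f)\in\Pi(V)}\|I-xf^T\|.\tag{IV.1}$$

Each $I-xf^T$ is a nonzero projection, so $q(X)\le1$. This number is the optimal replacement for $1/2$ in (I.4).

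**Theorem 4.1:** (i) *For each $q\in(0,q(X))$ there is $\alpha\in(0,1)$, depending only on $X$ and $q$, with the following property. Assume* (A), *let $T$ be metrically regular at $\bar x$ for $0$, and suppose that the Lipschitz constants of $g_k$ on $U$ satisfy $\lambda=\sup_k\lambda_k<\infty$ and*

$$\lambda\cdot\operatorname{reg}T(\bar x|0)\le q.$$

*Then the conclusions of Theorem 3.1 hold for some norm $V$, whenever $\alpha\le\alpha_k<1$ and $\sum_k(1-\alpha_k)=\infty$.*

(ii) *Let $T$ be the identity of $X$, so that $\operatorname{reg}T(0|0)=1$. For every $\{\alpha_k\}$ with $\sup_k\alpha_k<1$ and every $x_0\neq0$, there are linear $g_k$ with $\|g_k\|\le q(X)$ such that no nonzero multiple of $x_0$ starts a sequence* (I.2), (I.3) *converging to $0$.*

**Theorem 4.2:** *The threshold has the following properties.*

(i) *If $n=2$, then $q(X)=1$ for every norm.*

(ii) *If $n\ge3$, then $q(X)=1$ if and only if the norm comes from an inner product.*

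(iii) *$q(\ell_1^n)=q(\ell_\infty^n)=n/(2n-2)$.*

(iv) *$q(X)\ge(n+1)/(2n)$ for every norm.*

The freedom to choose $V$ is essential. For $V=\|\cdot\|$, the maximum in (IV.1) is the Lipschitz constant of the radial projection (cf. [20]). In $\ell_\infty^n$ it equals $2$, which would give only the threshold $1/2$.

For $0<q<1$, consider the compact connected set $\mathcal M_q=\{(I+B)^{-1}:\|B\|\le q\}$. We have

$$\mathcal M_qx=\{u:\|x-u\|\le q\|u\|\}.\tag{IV.2}$$

The inclusion $\supset$ holds because the Hahn–Banach theorem gives $B$ of rank at most one with $Bu=x-u$ and $\|B\|\le q$.

**Lemma 4.3:** *Let $0<q<1$.*

(a) *If $q<q(X)$, there are a norm $V$ and $t\in(0,1)$ such that $V(x-tMx)<V(x)$ for all $x\ne0$ and $M\in\mathcal M_q$.*

(b) *If $q\ge q(X)$, then for each $t>0$ there is a norm $V$ with the following property. For every $x$, some $M\in\mathcal M_q$ satisfies $V(x-sMx)\ge V(x)$ for all $s\ge t$.*

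*Proof:* (a) Choose $V$ with $q\|I-xf^T\|<1$ on $\Pi(V)$. Let $(x,f)\in\Pi(V)$ and $u\in\mathcal M_qx$, so that $u\neq0$. If $\langle f,u\rangle=0$, then $u=(I-xf^T)(u-x)$, and (IV.2) gives $\|u\|<\|u\|$. Thus $f$ does not vanish on the connected set $\mathcal M_qx$. Since this set contains $x$, we have $\langle f,u\rangle>0$ on it.

This holds for all $f\in\partial V(x)$, so the directional derivative of $V$ at $x$ in the direction $-Mx$ is negative. The relatively open sets $\{(x,M):V(x-tMx)<1\}$, $0<t<1$, therefore cover the compact set $\{V=1\}\times\mathcal M_q$. By convexity they increase as $t$ decreases. Hence one of them is the whole set.

(b) By (IV.2), $\mathcal M_qx$ is a neighborhood of $x$ when $x\ne0$. So Lemma 2.2 applies to $\{I-tM:M\in\mathcal M_q\}$ and gives $V$ and $\gamma$.

Suppose that $\gamma<1$, and let $(x,f)\in\Pi(V)$. For $u\in\mathcal M_qx$ we have $1-t\langle f,u\rangle\le V(x-tu)<1$, so $\langle f,u\rangle>0$. If $\langle f,w\rangle=1$, it follows that $x-w\notin\mathcal M_qx$, that is,

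$$\|w\|>q\|x-w\|=q\|(I-xf^T)w\|.$$

By homogeneity, $\|w\|>q\|(I-xf^T)w\|$ whenever $\langle f,w\rangle\neq0$. The same holds for nonzero $w$ with $\langle f,w\rangle=0$, since $q<1$. Compactness now gives $q<q(X)$, a contradiction.

Hence $\gamma\ge1$. For every $x$, some $M$ satisfies $V(x-tMx)\ge V(x)$, and convexity extends this to all $s\ge t$. ■

*Proof of Theorem 4.1:* (i) Take $V$ and $t$ from Lemma 4.3(a). Put $\alpha=1-t$ and $\mathcal G=\{G:\|G\|\le\lambda\}$. Let $(z,\eta)\in K(\bar x,0)$ and $G\in\mathcal G$. By (II.1), $\eta\ne0$ and $\|G^Tz\|_*\le q\|\eta\|_*$. Hence there is $B$ of rank at most one with $\|B\|\le q$ and $B^T\eta=G^Tz$.

With $M=(I+B)^{-1}$, we have $G^Tz+\eta=(I+B)^T\eta\ne0$ and

$$G^Tz+\alpha\eta=(I-tM)^T(G^Tz+\eta).$$

The matrix $I-tM$ is a strict contraction for $V$, so its transpose is a strict contraction for $V^*$. This proves (III.1).

(ii) If $q(X)=1$, take $g_k=-I$. Then (I.3) has no solution for $x_k\ne0$.

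If $q=q(X)<1$, any choice $g_k=B_k$ with $\|B_k\|\le q$ determines the iteration uniquely:

$$x_{k+1}=x_k-(1-\alpha_k)(I+B_k)^{-1}x_k.$$

Lemma 4.3(b), with $t=1-\sup_k\alpha_k$, lets us choose the $B_k$ successively so that $V(x_{k+1})\ge V(x_k)$. By linearity, the same $B_k$ work for every multiple of $x_0$. ■

*Proof of Theorem 4.2:* (i) We use the antinorm $V(x)=\max_{\|w\|\le1}|\det(w,x)|$ (see [12]). Its dual unit ball consists of the functionals $\det(w_0,\cdot)$ with $\|w_0\|\le1$. If $(x,f)\in\Pi(V)$ and $f=\det(w_0,\cdot)$, then $\det(w_0,x)=1$. Cramer's rule gives

$$w-\langle f,w\rangle x=\det(w,x)\,w_0.$$

The right side has norm at most $\|w\|V(x)=\|w\|$. Hence $q(X)=1$.

(ii) For an inner product norm, take $V=\|\cdot\|$. The projections in (IV.1) are then orthogonal.

Conversely, let $q(X)=1$ and $x\ne0$. By (IV.1) and rescaling, there are $f_j$ with $\langle f_j,x\rangle=1$ and $\|I-xf_j^T\|\to1$. They are bounded. For a cluster point $f$, the matrix $I-fx^T$ is a norm-one projection of $X^*$ onto the annihilator of $x$. Thus every hyperplane of $X^*$ is the range of a norm-one projection.

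The same follows for every nonzero subspace by induction on the codimension. Indeed, let $P$ be a norm-one projection onto $H$, let $H'\ne\{0\}$ be a hyperplane of $H$, and let $Q$ be a norm-one projection onto $H'+\ker P$. Then $PQ$ is a norm-one projection onto $H'$. Kakutani's theorem [9] states that a real normed space of dimension at least three with this property is an inner product space. So $X^*$ is one, and hence so is $X$.

(iii) Transposition in (IV.1) shows that $q(X^*)=q(X)$. By (i), it suffices to treat $\ell_\infty^n$ with $n\ge3$. Here the operator norm is the largest absolute row sum.

For any $V$, the maximum in (IV.1) includes a matrix $I-\mathbf 1f^T$, where $\mathbf 1=(1,\dots,1)^T$ and $\sum_jf_j=1$. Choose $i$ with $f_i\le1/n$. The absolute sum of row $i$ is at least $2(1-f_i)\ge2-2/n$.

For the reverse bound, let $V$ be the $\ell_p$ norm with $p=n/2$. If $(x,f)\in\Pi(V)$, then $f_j=\operatorname{sign}(x_j)|x_j|^{p-1}$. By Young's inequality, the absolute sum of row $i$ of $I-xf^T$ is

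$$1-|x_i|^p+|x_i|\sum_{j\ne i}|x_j|^{p-1}\le\Big(2-\frac1p\Big)(1-|x_i|^p)+\frac{n-1}{p}|x_i|^p=2-\frac2n.$$

(iv) By (i), we may assume $n\ge3$. Fix $q$ with $1/2<q<(n+1)/(2n)$, and put

$$d=\frac{2q}{2q-1}>n+1\ge4,\qquad b=\frac{d^2}2>n+1.$$

We show that, for small $t>0$, every sequence with $x_{k+1}=x_k-tu_k$ and $u_k\in\mathcal M_qx_k$ tends to $0$. Lemma 4.3(b) then gives $q<q(X)$, which proves (iv). The argument compares volumes in $\mathbb R^{n+1}$.

*Step 1: a volume bound.* Let $0<t<1$, $s_k=\|u_k\|$ and $y_k=x_k-u_k$, so that $\|y_k\|\le qs_k$. Choose $\mu_0>\|x_0\|$ and define $\mu_{k+1}=(1-t)\mu_k+tqs_k$. Put

$$C=\{(\mu,x):\|x\|\le\mu\},\qquad Z_k=(\mu_k,x_k),\qquad Y_k=(qs_k,y_k).$$

Then $Y_k\in C$ and $Z_{k+1}=(1-t)Z_k+tY_k$. So every $Z_k$ is interior to the convex cone $C$.

Choose $\varphi_k$ with $\|\varphi_k\|_*=1$ and $\langle\varphi_k,u_k\rangle=s_k$. The functional $\omega_k(\mu,x)=\mu-\langle\varphi_k,x\rangle$ is nonnegative on $C$ and positive at $Z_k$. The linear mapping

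$$A_kZ=(1-t)Z+t\,\frac{\omega_k(Z)}{\omega_k(Z_k)}\,Y_k$$

sends $C$ into $C$ and $Z_k$ to $Z_{k+1}$. It therefore sends $E_k=C\cap(Z_k-C)$ into $E_{k+1}$. Its determinant is

$$\det A_k=(1-t)^n(1-t+tR_k),\qquad R_k=\frac{\omega_k(Y_k)}{\omega_k(Z_k)}\ge0.$$

The set $E_0$ has positive volume, and $E_N\subset\{(\mu,x):\|x\|\le\mu\le\mu_N\}$. Hence, with $c_0$ independent of $N$,

$$\prod_{k<N}\det A_k\le c_0\,\mu_N^{\,n+1}.\tag{IV.3}$$

*Step 2: a lower bound for $R_k$.* Let $\sigma_k=qs_k/\mu_k$. Since $(1-q)s_k\le\|x_k\|<\mu_k$, we have $0\le\sigma_k<q/(1-q)$. We claim that

$$R_k\ge d+b(\sigma_k-1).\tag{IV.4}$$

Drop the index, and set $e=\omega(Y)/\mu\in[0,2\sigma]$ and $D=\sigma(1+q)/q-1$. From $x=u+y$ we get $\omega(Z)/\mu=e-D>0$. Thus $R=e/(e-D)$.

If $D\le0$, then $\sigma-1\le-1/(1+q)$. The right side of (IV.4) is then at most $d-d^2/(2+2q)<0$, and the claim holds.

If $D>0$, then $e/(e-D)$ decreases in $e>D$, so

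$$R\ge\frac{2\sigma}{2\sigma-D}=\frac{2q\sigma}{q-(1-q)\sigma}=:\psi(\sigma).$$

The function $\psi$ is convex on $[0,q/(1-q))$. This interval contains $1$, and $\psi(1)=d$, $\psi'(1)=b$. The tangent line inequality gives (IV.4).

*Step 3: conclusion.* The $\sigma_k$ are bounded in terms of $q$. By (IV.4), there is $c_1$, depending only on $n$ and $q$, such that for all sufficiently small $t$,

$$\log\det A_k\ge t(d-n-1)-c_1t^2+bt(\sigma_k-1).$$

Fix $t$ so small that $\varepsilon=t(d-n-1)-c_1t^2>0$. Since $\mu_{k+1}/\mu_k=1+t(\sigma_k-1)$, we obtain

$$\log\det A_k\ge\varepsilon+b\log(\mu_{k+1}/\mu_k).$$

Summing and using (IV.3) yields

$$(b-n-1)\log\mu_N\le\log c_0+b\log\mu_0-\varepsilon N.$$

As $b>n+1$, we conclude that $\mu_N\to0$, and hence $x_N\to0$. ■

For $n\ge3$, Theorem 4.2 places the infimum of $q(X)$ over all norms on $\mathbb R^n$ between $(n+1)/(2n)$ and $n/(2n-2)$. It is therefore $\frac12+\frac1{2n}+O(n^{-2})$, but we have not determined its exact value. The upper bound is the reciprocal of Bohnenblust's constant $2-2/n$ for projections onto hyperplanes [5]. His theorem treats each projection separately, whereas (IV.1) requires all the projections to come from a single norm $V$.
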